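# An Elementary Convergence Proof for Calibrated Kernel-Based Operational Design Domains under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Operational Design Domain (ODD) of an automated system is derived from data, the derived region should approach the true one as data accumulate. Christensen, Hoemann, Köster, and Hallerbach proved such a guarantee for their calibrated kernel-based ODD, at a fixed threshold and before any out-of-distribution adjustment. They assume $N$ independent uniform samples from a compact region of positive volume with Lipschitz boundary in $\mathbb R^n$, $n\ge2$. However, their proof needs a degree bound for nearest-neighbor graphs, McDiarmid's inequality, an iterated-logarithm estimate, Fubini's theorem, and dominated convergence. This paper proves the full theorem from volume comparisons, union bounds, Markov's inequality, and one application of the Borel–Cantelli lemma. Under the same assumptions, the shorter proof also shows that, almost surely, every interior point is eventually accepted and the misclassified volume is $O(N^{-1/n}\ln N)$. For convergence in volume alone, a Lebesgue-null boundary suffices.

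## 1 Introduction

Safety arguments for systems based on Artificial Intelligence refer to an Operational Design Domain (ODD), the range of conditions for which the system is built. Where this range is hard to specify by hand, it can be estimated from recorded data. Christensen et al. [1] place a Gaussian kernel on each recorded point, called an anchor. They combine the kernels into an affinity by a noisy-OR and accept the points whose affinity reaches a threshold. The kernel widths are calibrated from the median nearest-neighbor distance of the anchors.

Their main convergence result [1, Theorem D.5] concerns independent uniform anchors on a compact Lipschitz region of positive volume in dimension at least two, a fixed threshold, and no out-of-distribution adjustment. It states that, almost surely, almost every interior point is eventually accepted, every exterior point is eventually rejected, and the misclassified volume tends to zero. The difficulty is that the kernels shrink at a random rate that depends on the whole sample.

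This work gives a simpler proof based on two observations. First, a close neighbor of an anchor was sampled either before it or after it. Counting these two cases separately bounds the median from below without a concentration inequality. Second, an interior point does not need a single kernel with a value near one. It is enough that $\ln N$ kernels each contribute a fixed positive amount, and a grid supplies such kernels simultaneously for all points of the region outside a thin boundary layer. All errors are then eventually confined to that layer, and the three conclusions follow together.

## 2 State of the Art

Recovering a region from samples is the classical problem of support estimation. Devroye and Wise [2] established the consistency of a union of balls around the sample points, and Cuevas and Fraiman [3] studied thresholded density estimators. Data-driven radii [4] and the recovery of the boundary [5] have also been investigated. These works treat estimators other than the calibrated noisy-OR, for which the proof in [1] appears to be the only one available.

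That proof has three stages. The median is controlled by combining the bounded degree of nearest-neighbor graphs [6] with McDiarmid's inequality [7] and an interior volume condition [1, Lemma D.3]. The two anchors closest to a fixed point are then located, up to an iterated logarithm, along dyadic sample sizes [1, Lemma D.4]. Finally, the kernel of the closest anchor is shown to tend to one at that point, and Fubini's theorem and dominated convergence give the statement about volume.

The proof below also builds on existing ideas. Its exterior estimate is the one in [1], and the variance floor is used there in a similar way for fixed kernel parameters [1, Proposition D.1]. Packing and covering bounds on nearest-neighbor distances are standard [8], as is counting sample points in cubes with logarithmic expected occupancy [9]. Comparing each sample point only with its predecessors appears in Maurer's martingale estimator of the missing mass [10, Section 2.2]. The contribution here is the combination of these devices into a short proof. Every estimate needed is proved below.

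## 3 The Calibrated Kernel-Based Representation

Throughout, $n\ge2$, and $R^*\subset\mathbb R^n$ is compact with diameter $D$ and Lebesgue measure $\mathcal L^n(R^*)=V>0$. Since $R^*$ fits into a cube of side $D$, it satisfies $V\le D^n$. The anchors $x_1,x_2,\dots$ are independent, uniform on $R^*$, and indexed in sampling order. They are almost surely distinct. Norms and point-to-set distances $d(\cdot,\cdot)$ are Euclidean, and $N\ge2$. The next two definitions restate the construction of [1].

**Definition 3.1 (Calibrated Variances).** For the first $N$ anchors, let $d_i^*:=\min_{j\ne i}\|x_i-x_j\|$, and let $\tilde d_N$ be the median of $d_1^*,\dots,d_N^*$. Given $\gamma>0$ and $\lambda_{\rm rel}\in(0,1)$, set

$$
\kappa_N:=\tilde d_N^{\,2}\ln N,\qquad
\lambda_N:=\lambda_{\rm rel}\kappa_N,\qquad
\sigma^{(i)}_{kk}:=(\kappa_N-\lambda_N)\exp\!\left(-\gamma d^*_{ik}/\tilde d_N\right)+\lambda_N .
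\tag{1}
$$

Here, $d^*_{ik}=|x_{ik}-x_{jk}|$. In global mode, $x_j$ is a nearest neighbor of $x_i$. In per-dimension mode, $j\ne i$ minimizes this coordinate difference.

Any tie rule and any of the usual median conventions may be used. The proof only needs that at least $N/2$ of the $d_i^*$ are at most $\tilde d_N$ and at least $N/2$ are at least $\tilde d_N$.

**Definition 3.2 (Affinity and Membership Region).** The local and global affinities are

$$
\alpha_{i,N}(x):=\exp\!\left(-\sum_{k=1}^n\frac{(x-x_i)_k^2}{2\sigma^{(i)}_{kk}}\right),\qquad
\alpha_N(x):=1-\prod_{i=1}^N\bigl(1-\alpha_{i,N}(x)\bigr).
\tag{2}
$$

For a threshold $\zeta\in(0,1)$, the unadjusted membership region is $R_N:=\{x\in\mathbb R^n:\alpha_N(x)\ge\zeta\}$.

Every variance in (1) lies in $[\lambda_N,\kappa_N]$. Therefore,

$$
\exp\!\left(-\frac{\|x-x_i\|^2}{2\lambda_{\rm rel}\,\tilde d_N^{\,2}\ln N}\right)
\le\alpha_{i,N}(x)\le
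\exp\!\left(-\frac{\|x-x_i\|^2}{2\,\tilde d_N^{\,2}\ln N}\right).
\tag{3}
$$

Section 4 uses no other property of the local affinities.

## 4 Asymptotic Similarity of the Calibrated ODD

### 4.1 Spacing of the Anchor Points

Let $\ell_N:=(V/N)^{1/n}$ denote the typical spacing of the anchors.

**Lemma 4.1 (Size of the median).** *The bound $\tilde d_N\le6DN^{-1/n}$ always holds, and $\tilde d_N>\ell_N/32$ with probability at least $1-2^{1-N}$.*

*Proof.* At least $N/2$ anchors have $d_i^*\ge\tilde d_N$. The open balls of radius $\tilde d_N/2\le D/2$ around them are disjoint and lie within distance $3D/2$ of $x_1$. Comparing volumes gives $(N/2)\,\tilde d_N^{\,n}\le(3D)^n$, which implies the upper bound.

For the lower bound, let $r:=\ell_N/32$, and let $E_i$ be the event that $x_i$ lies within distance $r$ of an *earlier* anchor. A ball of radius $r$ has volume at most $(2r)^n$, so

$$
\mathbb P(E_i\mid x_1,\dots,x_{i-1})\le N(2r)^n/V=16^{-n}\le2^{-8}.
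$$

Since $E_i$ depends only on $x_1,\dots,x_i$, successive conditioning gives $\mathbb P\bigl(\bigcap_{i\in S}E_i\bigr)\le2^{-8|S|}$ for every $S\subseteq\{1,\dots,N\}$. There are at most $2^N$ sets $S$ with $|S|\ge N/4$. Hence, the probability that at least $N/4$ anchors have an earlier anchor within distance $r$ is at most $2^N2^{-2N}=2^{-N}$.

Reversing the order of $x_1,\dots,x_N$ gives the same bound with *later* in place of *earlier*. If $\tilde d_N\le r$, at least $N/2$ anchors have an earlier or a later anchor within distance $r$, so one of the two counts reaches $N/4$. ∎

Partition $\mathbb R^n$ into a grid of half-open cubes of side $h_N:=\ell_N(8\ln N)^{1/n}$. A cube is called *inner* if it is contained in $R^*$.

**Lemma 4.2 (Occupancy of inner cubes).** *With probability at least $1-N^{-2}$, every inner cube contains more than $\ln N$ of the first $N$ anchors.*

*Proof.* Each inner cube has probability $q=8\ln N/N$, so there are at most $1/q\le N$ of them. The number $K$ of anchors in one such cube is binomial, and Markov's inequality gives

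$$
\mathbb P(K\le\ln N)\le N\,\mathbb E\,e^{-K}=N\bigl(1-(1-e^{-1})q\bigr)^N\le Ne^{-Nq/2}=N^{-3}.
$$

A union bound over the inner cubes proves the claim. ∎

### 4.2 Convergence of the Membership Region

**Theorem 4.3 (Asymptotic ODD similarity).** *Let $n\ge2$, and let the anchors be independent and uniform on a compact set $R^*\subset\mathbb R^n$ of positive volume and diameter $D$. Construct $\alpha_N$ and $R_N$ by Definitions 3.1 and 3.2 with $\gamma>0$ and $\lambda_{\rm rel}\in(0,1)$, in either mode. Set*

$$
w_N:=12\sqrt n\,DN^{-1/n}\ln N,\qquad \beta:=\exp(-4096\,n/\lambda_{\rm rel}).
$$

*(a) For each $N\ge2$, with probability at least $1-2^{1-N}-N^{-2}$,*

$$
|\alpha_N(x)-\mathbf 1_{R^*}(x)|\le N^{-\beta}\quad\text{for all }x\text{ with }d(x,\partial R^*)>w_N .
\tag{4}
$$

*(b) Almost surely, for every $\zeta\in(0,1)$, each $x\in\operatorname{int}(R^*)$ lies in $R_N$ for all large $N$, and each $x\notin R^*$ lies outside $R_N$ for all large $N$.*

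*(c) If $\mathcal L^n(\partial R^*)=0$, then almost surely $\mathcal L^n(R_N\triangle R^*)\to0$ for every $\zeta\in(0,1)$. This applies to every Lipschitz boundary, and in that case $\mathcal L^n(R_N\triangle R^*)=O(N^{-1/n}\ln N)$ almost surely.*

*Proof.* The conclusions of both lemmas hold together with the probability stated in (a). Assume that they hold, and let $d(x,\partial R^*)>w_N$.

*Interior points.* Let $x\in R^*$, and let $Q$ be the grid cube containing $x$. Since $n\ge2$, $8\ln N\ge1$, and $V\le D^n$,

$$
\operatorname{diam}Q=\sqrt n\,h_N\le\ell_N\sqrt{8n\ln N}\le w_N .
$$

Thus, the connected set $Q$ meets $R^*$ and avoids $\partial R^*$, so it is inner. By Lemma 4.2, it contains more than $\ln N$ anchors. By (3) and Lemma 4.1, each of them satisfies

$$
\alpha_{i,N}(x)\ge\exp\!\left(-\frac{8n\,\ell_N^2\ln N}{2\lambda_{\rm rel}(\ell_N/32)^2\ln N}\right)=\beta .
\tag{5}
$$

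Consequently, $1-\alpha_N(x)\le(1-\beta)^{\ln N}\le N^{-\beta}$.

*Exterior points.* Let $x\notin R^*$. Every anchor is farther than $w_N$ from $x$, and $w_N\ge2\tilde d_N\ln N$ by Lemma 4.1. By (3), every local affinity at $x$ is at most $N^{-2}$, so

$$
\alpha_N(x)\le\sum_{i=1}^N\alpha_{i,N}(x)\le N^{-1}\le N^{-\beta}.
$$

This proves (a).

*Passage to the limit.* The failure probabilities in (a) are summable. By the Borel–Cantelli lemma, almost surely (4) holds for all large $N$. Fix such an outcome and any $\zeta\in(0,1)$. Eventually $N^{-\beta}<\min\{\zeta,1-\zeta\}$, and hence, for all large $N$,

$$
R_N\triangle R^*\subseteq T_{w_N},\qquad\text{where }T_w:=\{x:d(x,\partial R^*)\le w\}.
\tag{6}
$$

The compact sets $T_w$ decrease to $\partial R^*$ as $w\downarrow0$, and $w_N\to0$. Every point off the boundary therefore lies outside $T_{w_N}$ for all large $N$, which proves (b). Moreover, $\mathcal L^n(T_{w_N})\to\mathcal L^n(\partial R^*)$, which proves the first claim of (c).

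Finally, a compact Lipschitz boundary is a finite union of Lipschitz graphs over bounded subsets of hyperplanes. For $w\le1$, it is thus covered by $O(w^{1-n})$ balls of radius $w$. Doubling their radii covers $T_w$, so $\mathcal L^n(T_w)=O(w)$. The boundary is therefore null, and (6) gives the rate. ∎

**Remark 4.4 (Relation to the original statement).** Parts (b) and (c) contain the three conclusions of [1, Theorem D.5] for the full range of its parameters. The reading of that theorem in terms of ODD similarity [1, Definition 3.2] follows as well. Discarding $R_N\setminus R^*$ from $R_N$ and $R^*\setminus R_N$ from $R^*$ leaves the same set. A shared interpretation function and noise space then generate the same outputs, and the discarded volume tends to zero by (c).

## 5 Discussion

Table 1 compares the two proofs step by step.

**Table 1:** Tools used in the two proofs.

| Step | Proof in [1] | This work |
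|---|---|---|
| Upper bound on the median | Interior volume condition, expectation asymptotics, degree bound, McDiarmid's inequality | Disjoint balls |
| Lower bound on the median | Expectation asymptotics, degree bound, McDiarmid's inequality | Union bound over earlier and later neighbors |
| Anchors near an interior point | Iterated-logarithm bound along dyadic sample sizes | Markov's inequality on a grid |
| Interior affinity | Asymptotics of the nearest kernel's variance | The constant bound (5) |
| Exterior affinity | Sum of Gaussian tails | Unchanged |
| Convergence in volume | Fubini's theorem, dominated convergence | The inclusion (6) |

Much of the saving comes from keeping the product in (2). Bounding the affinity by a single kernel requires that kernel to exceed $\zeta$ on its own, which calls for a fine estimate of the distance to its anchor. With more than $\ln N$ kernels, any positive constant in (5) suffices. The resulting failure probability is small enough to be summed over all cubes and all sample sizes. No exceptional event depends on the point $x$, so Fubini's theorem is unnecessary and "almost every interior point" becomes "every interior point."

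Unlike the original interior estimate, (5) uses the variance floor $\lambda_{\rm rel}>0$, which is a hypothesis of the original theorem. One more application of the packing bound removes this dependence (cf. Appendix A).

### 5.1 Limitations

The constants were chosen for ease of checking. In particular, $\beta$ is far too small for (4) to be informative at practical sample sizes, and the rate in Theorem 4.3(c) is not claimed to be optimal. As in [1], the convergence result concerns independent uniform anchors and thresholds that do not vary with $N$. It does not cover the conformal threshold, the out-of-distribution adjustment, or the resolution-cell merging of the deployed method.

## 6 Conclusion

This work gave an elementary proof of the convergence theorem of Christensen et al. under its original assumptions. One bound on the median and one count of anchors in cubes confine all errors of the unadjusted region to a shrinking boundary layer. The same argument yields a rate for Lipschitz boundaries and convergence in volume for all Lebesgue-null boundaries. Future work could seek usable finite-sample constants and treat thresholds calibrated from data.

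## References

[1] J. M. Christensen, E. Hoemann, F. Köster, and S. Hallerbach, "Defining operational conditions for safety-critical AI-based systems from data," arXiv:2601.22118, 2026.

[2] L. Devroye and G. L. Wise, "Detection of abnormal behavior via nonparametric estimation of the support," *SIAM Journal on Applied Mathematics*, vol. 38, no. 3, pp. 480–488, 1980.

[3] A. Cuevas and R. Fraiman, "A plug-in approach to support estimation," *The Annals of Statistics*, vol. 25, no. 6, pp. 2300–2312, 1997.

[4] A. Baíllo, A. Cuevas, and A. Justel, "Set estimation and nonparametric detection," *Canadian Journal of Statistics*, vol. 28, no. 4, pp. 765–782, 2000.

[5] A. Cuevas and A. Rodríguez-Casal, "On boundary estimation," *Advances in Applied Probability*, vol. 36, no. 2, pp. 340–354, 2004.

[6] D. Eppstein, M. S. Paterson, and F. F. Yao, "On nearest-neighbor graphs," *Discrete & Computational Geometry*, vol. 17, pp. 263–282, 1997.

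[7] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics, 1989*. Cambridge University Press, 1989, pp. 148–188.

[8] S. R. Kulkarni and S. E. Posner, "Rates of convergence of nearest neighbor estimation under arbitrary sampling," *IEEE Transactions on Information Theory*, vol. 41, no. 4, pp. 1028–1039, 1995.

[9] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[10] A. Maurer, "Concentration of the missing mass in metric spaces," arXiv:2206.02012, 2022.

## Appendix A: Convergence without the Variance Floor

The following variant is not needed for Theorem 4.3.

**Proposition A.1 (Vanishing floor).** *Keep the assumptions of Theorem 4.3, but allow $\lambda_{\rm rel}\in[0,1)$. Its conclusions hold for $N\ge3$ with $\beta$ replaced by $\beta':=\frac12\exp(-4096\,n/\theta)$, where $\theta:=\exp(-576\,\gamma\sqrt n)$.*

*Proof.* Only the interior step changes. The cube $Q$ contains $K>\ln N>1$ anchors. The packing argument of Lemma 4.1 is deterministic, so it applies to these $K$ points with $\sqrt n\,h_N$ in place of $D$. At least half of them therefore satisfy

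$$
d_i^*\le6\sqrt n\,h_NK^{-1/n}\le18\sqrt n\,\ell_N\le576\sqrt n\,\tilde d_N .
$$

In both modes, $d_{ik}^*\le d_i^*$, so (1) gives $\sigma^{(i)}_{kk}\ge\theta\kappa_N$ for these anchors and all $k$. The computation (5), with $\theta$ in place of $\lambda_{\rm rel}$, yields $\alpha_{i,N}(x)\ge2\beta'$. Hence, $1-\alpha_N(x)\le(1-2\beta')^{(\ln N)/2}\le N^{-\beta'}$. ∎
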